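# Steered Federated Averaging with Heterogeneous Differential Privacy: Optimal Rates When the Public Clients Cover the Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning with heterogeneous privacy budgets, the "private" clients add most of the noise, while training on the "public" clients alone biases the model. Projection methods address this by assuming that the gradients lie near a low-dimensional subspace. We show that coverage is enough: some bounded, unknown reweighting of the public clients' records should approximate the global gradient.

We propose Steered Federated Averaging (SFA), in which each private client uploads one noisy scalar per round and the public clients use these scalars to reweight their own records. Every client satisfies zero-concentrated differential privacy (zCDP) at its own budget. For convex Lipschitz losses, the excess empirical risk is the coverage error, plus a dimension-dependent term involving only the public budgets, plus a dimension-free term.

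For federations with two budget tiers, under explicit size conditions, we prove that the better of SFA and standard noisy training is minimax optimal up to absolute constants among all interactive zCDP protocols. Under the same conditions, the order of communication matters. If the public clients never listen to the private ones, as when they publish a subspace, their term in the error becomes its square root, already for linear losses.

## 1 INTRODUCTION

Institutions that train a model together seldom agree on how much privacy they need. Liu, Lou, Xiong, Liu and Meng [1] formalized this situation as federated learning with heterogeneous differential privacy (FL-HDP). They call the clients with large budgets "public" and the others "private", although both kinds must protect their records. They ask which information should be taken from the public clients, and how it can be used without biasing the model.

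Their algorithms, PFA and PFA+, project the private updates onto a subspace extracted from the public updates. The experiments are encouraging, but the convergence theorem controls only the projected gradient. It leaves open whether the public clients can help without low-rank structure, and whether a subspace is the right thing to extract.

We answer both questions under a coverage condition. As an example, suppose that public and private hospitals see the same kinds of patients in very different proportions. Then every weighted average of the public *clients* may be badly biased, while some weighted average of their *records* is accurate. Nobody knows the right weights, and the records cannot be disclosed. We show that the private clients can nevertheless steer the public clients toward good weights, at a cost independent of the model dimension $d$.

Four quantities, defined in Section 4.1, describe the results:

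- $s$ is the noise per coordinate in a private average over the whole federation.
- $C$ is the factor by which public records may be upweighted.
- $\tau$ is the noise per coordinate in such a reweighted average. It depends only on the public clients.
- $b$ is the gradient error of the best reweighting.

**Contributions.** Privacy is measured by zCDP throughout.

1. We propose SFA for arbitrary client sizes and budgets. When $\tau\le s$, its excess empirical risk for convex 1-Lipschitz losses on the unit ball is
$$O\big(b+\tau\sqrt d+(s^2\ln eC)^{1/4}\big).$$
Standard noisy training gives $O(s\sqrt d)$. For smooth non-convex losses with bounded gradients, we bound the full gradient norm.
2. For the convex guarantee, a private client uploads $O(C\sqrt{\ln eC}/s+\ln N)$ scalars in total, where $N$ is the number of records. This does not depend on $d$.
3. For two-tier federations satisfying Assumption 1, the minimax excess risk over all interactive protocols is
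$$\Theta\Big(\min\big\{1,\ s\sqrt d,\ b+\tau\sqrt d+(s^2\ln eC)^{1/4}\big\}\Big).$$
4. Under the same assumption, for linear losses and constant $C$, we determine the minimax risk of protocols in which the public clients speak first. The term $\tau\sqrt d$ becomes $(\tau\sqrt d)^{1/2}$. Letting the private clients speak first loses only a constant factor.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the limitations. The longer proofs are in the appendices.

## 2 RELATED WORK

### 2.1 Federated Learning with Heterogeneous Privacy

Lowy and Razaviyayn [2] study convex federated learning without a trusted server. Their privacy cost grows as $\sqrt d$, as it does in the central model [3]. Heterogeneous budgets have been handled by weighting or selecting clients [1, 4, 5], and minimax rates are known for nonparametric regression [6]. Li et al. [7] study private transfer from sources whose parameters are close to those of the target. Our condition is placed on records, so it allows the clients' average gradients to be far apart.

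### 2.2 Gradient Projection and Reweighting

**Subspaces.** Public data reduce the dependence on $d$ when the gradients are nearly low rank [8, 9]. We make no rank assumption.

**Reweighting.** The closest ideas come from settings in which the reweighted points need no protection. These include private multiplicative weights [10], its extensions to convex losses [11] and to a public support [12], private importance weighting [13], and private domain adaptation [14]. The form $(s^2\ln eC)^{1/4}$ is that of the projection mechanism [15], with $C$ in place of the universe size.

Our update is a capped form of exponentiated-gradient regression [16], and it resembles reweighting by gradient alignment [17]. Its privacy analysis uses the individual filter of Feldman and Zrnic [18]. To our knowledge, the new parts are the optimal rate when the reweighted records are themselves private, its attainment with scalar uploads, and the separation between the two orders.

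### 2.3 Order of Interaction

Beimel et al. [19] construct tasks that require a curator and local users to interact in a particular order. Auddy, Cai and Chakraborty [20] study interaction and speaking order for vertically partitioned regression. Our separation concerns the aggregation of one gradient in the horizontal setting. It has no counterpart for fully public data, which can always be published first.

## 3 PRELIMINARIES

### 3.1 Federated Learning

Client $j\in[M]$ holds records $D_j=(z_i)_{i\in I_j}$. Write $n_j=|I_j|$ and $N=\sum_jn_j$.

**Definition 1 (Global Objective).** Fix $p_j\ge0$ with $\sum_jp_j=1$, for example $p_j=n_j/N$. Put $a_i=p_j/n_j$ for $i\in I_j$, and
$$L(x)=\sum_i a_i\,\ell(x,z_i),\qquad x\in\mathcal X\subseteq\mathbb R^d .$$
The *excess risk* of an output $\hat x$ is $\mathbb E L(\hat x)-\min_{\mathcal X}L$.

We fix a gradient or subgradient $g(x,z)$ of $\ell(\cdot,z)$, assume $\|g(x,z)\|\le1$, and write $\nabla L(x)=\sum_ia_ig(x,z_i)$. Unless stated otherwise, $\mathcal X$ is the Euclidean unit ball.

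The *linear loss* is $\ell(x,z)=-\langle x,z\rangle$ with $\|z\|\le1$. Its excess risk is $\mathbb E[\|\bar z\|-\langle\hat x,\bar z\rangle]$, where $\bar z=\sum_ia_iz_i$.

A protocol may have any number of rounds. Each message depends on the sender's data, its own coins and the earlier transcript. The transcript $\Pi$ contains all messages and the server's coins, and it determines the output. Its law on the dataset $D$ is $\Pi_D$.

### 3.2 Differential Privacy

**Definition 2 (Heterogeneous zCDP, after [1, 21]).** A protocol is $(\rho_j)$-*private* if, whenever $D$ and $D'$ differ in one record of client $j$, the Rényi divergences satisfy $D_\alpha(\Pi_D\|\Pi_{D'})\le\alpha\rho_j$ for all $\alpha>1$.

Such a protocol satisfies FL-HDP with $\epsilon_j=\rho_j+2\sqrt{\rho_j\ln(1/\delta_j)}$ [21]. We write $\sigma_j=1/(n_j\sqrt{\rho_j})$.

**PROPERTY 1 (GAUSSIAN COMPOSITION, cf. [18]).** *Suppose each message of client $j$ is a function of its data and the past transcript, plus independent Gaussian noise of fixed variance. Suppose that, for neighboring datasets and along every transcript, the squared shifts of these functions divided by the variances sum to at most $2\rho_j$. Then Definition 2 holds for client $j$.*

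Indeed, the $\alpha$-th power of the likelihood ratio is a mean-one exponential martingale times a factor of at most $e^{\alpha(\alpha-1)\rho_j}$.

**PROPERTY 2 (GROUP PRIVACY).** *If $D$ and $D'$ differ in at most $k_j$ records at each client $j$, then every $(\rho_j)$-private protocol has $\mathrm{KL}(\Pi_D\|\Pi_{D'})\le\sum_j\rho_jk_j^2$.*

The likelihood of a transcript is a product with one data-dependent factor per client. The divergence is therefore the sum over $j$ of the divergences obtained by changing $D_j$ alone. Each of these is at most $\rho_jk_j^2$, because $\rho$-zCDP implies $k^2\rho$-zCDP for groups of size $k$ [21].

## 4 PROPOSED METHODS

### 4.1 Coverage by the Public Clients

Give each client a *cap* $c_j\ge0$, with $C=\sum_jc_j\ge1$. A client is *public* if $c_j>0$ and *private* otherwise. Put $\bar w_i=c_j/n_j$ for $i\in I_j$, and
$$s^2=\sum_jp_j^2\sigma_j^2,\qquad \tau^2=\sum_jc_j^2\sigma_j^2,\qquad \Lambda=\ln(eC).$$

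**Definition 3 (Coverage Error).** Let $\mathcal W=\{w:0\le w_i\le\bar w_i,\ \sum_iw_i\le1\}$. The coverage error is
$$b(D)=\min_{w\in\mathcal W}\ \sup_{x\in\mathcal X}\Big\|\nabla L(x)-\sum_iw_i\,g(x,z_i)\Big\|.$$

Coverage is used only for utility. Privacy is required on every dataset.

*Remark 1.* The set $\mathcal W$ contains every convex combination of clients that respects the caps, so $b(D)$ is at most the gradient bias of the best such combination. For a single public client, $\mathcal W$ lets each record carry up to $C$ times its usual weight.

For smooth generalized linear models, including logistic regression, overlap between the populations gives a coverage error of the size of the sampling error.

**PROPOSITION 1.** *Let the records be independent, those of client $j$ having law $P_j$, and suppose $\sum_jp_jP_j\le\sum_jc_jP_j$ as measures. Let $\ell(x,z)=F_z(\langle x,\phi_z\rangle)$, where $\|\phi_z\|\le1$, $|F_z'|\le1$ and $F_z'$ is $\beta$-Lipschitz. Put*
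$$v=\sum_jp_j^2/n_j+\max_jc_j/n_j .$$
*Then $\mathbb E\,b(D)=O((1+\beta)\sqrt v)$. Moreover, the expected population excess risk of any protocol is at most its expected empirical excess risk plus $O(\sqrt v)$.*

The proof is in Appendix C.

**A baseline: noisy averaging.** In each of $T$ rounds, client $j$ sends its average gradient plus $\mathcal N(0,2T\sigma_j^2I)$. The server takes a projected gradient step with weights $p_j$. For convex losses and large $T$, the standard analysis gives excess risk $O(s\sqrt d)$ [2, 3].

### 4.2 SubAvg: Publishing a Subspace

We first see how far the idea of PFA can go for the linear loss. SubAvg has one round.

1. Every client sends its mean record with $\mathcal N(0,4\sigma_j^2)$ noise in each coordinate.
2. Every public client also sends $n_j^{-1}\sum_{i\in I_j}z_iz_i^\top$ with the same noise in each entry.
3. The server adds the matrices with weights $c_j$, symmetrizes the sum, and takes its top $k=\min\{d,\lceil\sqrt C/s\rceil\}$ eigenvectors.
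4. It projects the $p$-weighted average of the means onto their span and normalizes the result.

**PROPOSITION 2.** *SubAvg is $(\rho_j)$-private. For the linear loss and $s\le1$, its excess risk is*
$$O\big(b(D)+(\tau\sqrt d)^{1/2}+(s^2C)^{1/4}\big).$$

The proof is in Appendix C. The square root appears because the public clients must describe every direction in which the private clients might pull.

### 4.3 SFA: Steered Federated Averaging

SFA lets the private clients indicate that direction first. Each public record has a score, kept by its owner, which determines its weight. In each round the federation measures the gap between the global gradient and the reweighted public gradient along one random direction. A record's score rises if its own gradient would help to close the gap. One measurement says little, but the scores accumulate the evidence over the whole run.

**Algorithm 1: Steered Federated Averaging (SFA)**

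*Input:* the number of rounds $T$ and a learning rate $\lambda$.

Set $\bar s=\sqrt{s^2+\tau^2}$, $\nu^2=16T\bar s^2$, $\eta=\sqrt\Lambda/(10\bar sT)$ and $\kappa=\ln(1+5\eta^2\nu^2)$. Initialize $x_1=0$ and $\theta_{i,1}=-\ln C$. For $t=1,\dots,T$:

1. The server broadcasts $x_t$ and a fresh $\gamma_t\sim\mathcal N(0,I_d)$.
2. For each record, its owner computes
$$g_{i,t}=g(x_t,z_i),\qquad w_{i,t}=\frac{\bar w_i}{1+e^{-\theta_{i,t}}},\qquad \xi_{i,t}=\langle g_{i,t},\gamma_t\rangle .$$
*Filter:* if $\sum_{u\le t}\langle g_{i,u},\gamma_u\rangle^2>4T$, it replaces $\xi_{i,t}$ by $0$.
3. Every client uploads the scalar
$$y_{j,t}=\sum_{i\in I_j}(a_i-w_{i,t})\xi_{i,t}+\mathcal N\big(0,16T(p_j^2+c_j^2)\sigma_j^2\big).$$
4. Every public client also uploads
$$\tilde h_{j,t}=\sum_{i\in I_j}w_{i,t}g_{i,t}+\mathcal N(0,4Tc_j^2\sigma_j^2I).$$
5. The server broadcasts $y_t=\sum_jy_{j,t}$ and sets $x_{t+1}=\mathrm{Proj}_{\mathcal X}\big(x_t-\lambda\sum_j\tilde h_{j,t}\big)$.
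6. The public clients set $\theta_{i,t+1}=\theta_{i,t}+\eta\,y_t\,\xi_{i,t}-\kappa$.

Private records have $w_{i,t}=0$ and need no score.

**Privacy Analysis.**

**THEOREM 1 (PRIVACY OF SFA).** *SFA is $(\rho_j)$-private.*

PROOF. Given the past transcript, the quantities $g_{i,t}$, $w_{i,t}$ and $\xi_{i,t}$ depend on no record other than $z_i$. Replacing $z_i$ at client $j$ therefore shifts the scalar by at most $\max(p_j,c_j)(|\xi_{i,t}|+|\xi'_{i,t}|)/n_j$.

The filter ensures $\sum_t(|\xi_{i,t}|+|\xi'_{i,t}|)^2\le16T$. So the normalized squared shifts of the scalars sum to at most $1/(n_j\sigma_j)^2=\rho_j$. Each vector shifts by at most $2c_j/n_j$, which contributes at most another $\rho_j$ over all rounds. Property 1 applies. ∎

**Convergence Analysis.** The model is updated with $h_t=\sum_iw_{i,t}g_{i,t}$ plus noise from the public clients alone. The next theorem bounds the bias of $h_t$. It needs neither convexity nor smoothness. Put
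$$T_0=2C\sqrt\Lambda/\bar s+2\ln(4C^2N/\bar s).$$

**THEOREM 2 (DIMENSION-FREE BIAS).** *Suppose $\tau\le s$, $s\sqrt\Lambda\le1/3$ and $T\ge T_0$. For every dataset, and every rule that chooses $x_t\in\mathcal X$ from the transcript of the earlier rounds,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(x_t)-h_t\|^2\le2b(D)^2+50\,\bar s\sqrt\Lambda .$$

**THEOREM 3 (CONVERGENCE OF SFA).** *Assume the conditions of Theorem 2.*

*(a) If the loss is convex and $\lambda=(T+dT^2\tau^2)^{-1/2}$, the average iterate has excess risk*
$$O\big(b(D)+\tau\sqrt d+(s^2\Lambda)^{1/4}\big).$$

*(b) Let $\mathcal X=\mathbb R^d$, let $L$ be $\beta$-smooth, and let $L(0)-\inf L\le\Delta$. With $\lambda=\min\{1/\beta,\sqrt{\Delta/(\beta d)}/(T\tau)\}$,*
$$\frac1T\sum_t\mathbb E\|\nabla L(x_t)\|^2=O\Big(b(D)^2+s\sqrt\Lambda+\tau\sqrt{\beta\Delta d}+\frac{\beta\Delta}T\Big).$$

Both proofs are in Appendix A.

*Remark 2.* SFA does not need to know $b(D)$. The conditions of Theorem 2 exclude only cases in which the bound in (a) offers nothing. If $\tau>s$, noisy averaging already achieves it. If $s\sqrt\Lambda>1/3$, it is at least a constant, which any output achieves.

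**Communication and Computation Cost Analysis.** With $T=\lceil T_0\rceil$, a private client uploads $O(C\sqrt\Lambda/s+\ln N)$ scalars. Beyond computing gradients, client $j$ spends $O(n_jd)$ time per round and stores two numbers per record.

## 5 OPTIMALITY

### 5.1 Setup

A *two-tier federation* has $M_1$ public clients, each with $n_1\ge2$ records, budget $\rho_1$ and cap $C/M_1$. It has $M_2$ private clients, each with $n_2$ records and budget $\rho_2$. The weights $p_j$ are equal within a tier, and the private tier has total weight $\pi\ge1/2$. Put
$$s_1=\frac1{n_1\sqrt{M_1\rho_1}},\qquad s_2=\frac1{n_2\sqrt{M_2\rho_2}} .$$

**ASSUMPTION 1.**

- (i) $s_1\le s_2\le1$.
- (ii) $M_2\rho_2\le1/8$ and $M_1\rho_1\le d/64$.
- (iii) $C\ge4$ and $M_1n_1\ge3C/s_2$.

It follows that $s_2/2\le s\le s_2$, and we have $\tau=Cs_1$. Condition (ii) admits more than 500 private clients at $(\epsilon,\delta)=(0.1,10^{-5})$. Condition (iii) says that the public sampling error $\sqrt{C/(M_1n_1)}$ is below $\sqrt s$.

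### 5.2 Arbitrary Protocols

The *risk at level $b$* of a protocol is its largest excess risk over datasets with $b(D)\le b$. Define
$$R=\min\big\{1,\ s\sqrt d,\ b+\tau\sqrt d+(s^2\Lambda)^{1/4}\big\}.$$

**THEOREM 4 (MINIMAX RATE).** *For every federation and every convex 1-Lipschitz loss, some $(\rho_j)$-private protocol has risk $O(R)$ at level $b$. For two-tier federations under Assumption 1, every $(\rho_j)$-private protocol has risk $\Omega(R)$ at level $b$ for the linear loss. The constants are absolute.*

The upper bound follows by choosing among the output $0$, noisy averaging and SFA. The lower bound is proved in Appendix B. In its hard instances, every nonzero private record is a copy of a public record.

### 5.3 The Effect of Speaking Order

A protocol is *public-first* if all messages of the public clients precede all messages of the private clients. Each phase may have any number of rounds. A protocol whose public messages never depend on the private ones can be put in this form. For the linear loss, gradients do not depend on the model, so WeiAvg, PFA and PFA+ [1] have this communication pattern, as does SubAvg.

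**THEOREM 5 (PRICE OF SPEAKING FIRST).** *Consider the linear loss in a two-tier federation under Assumption 1.*

*(a) Every $(\rho_j)$-private public-first protocol has risk at level $b$ of*
$$\Omega\Big(\min\big\{1,\ s\sqrt d,\ b+(\tau\sqrt d)^{1/2}+(s^2\Lambda)^{1/4}\big\}\Big).$$
*For constant $C$, a public-first protocol attains this rate.*

*(b) Risk $O(R)$ is attained by a $(\rho_j)$-private protocol in which each private client sends one message at the start and then leaves.*

PROOF. The lower bound in (a) is proved in Appendix B. The matching upper bound follows by choosing among the output $0$, noisy averaging and SubAvg.

For (b), note that $g_{i,t}=z_i$. A private client's scalars in SFA then depend only on its own data, its noise and the directions $\gamma_t$. The server can draw all the directions in advance and collect these scalars at once, without changing their joint law with the other messages. The messages of noisy averaging can also be sent at once. ∎

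*Remark 3.* Take $C$ constant, $b=0$ and $s\sqrt d\ge1$, so that noisy averaging is useless. To reach a small error $\alpha$, both orders need $n_2\sqrt{M_2\rho_2}\gtrsim\alpha^{-2}$. If the private clients speak first, $n_1\sqrt{M_1\rho_1}\gtrsim\sqrt d/\alpha$ suffices. If the public clients speak first, they need $\sqrt d/\alpha^2$.

## 6 CONCLUSION

Under coverage, only the public clients need to pay for the model dimension. The private clients can guide them with a number of scalars that does not depend on it. In two-tier federations satisfying Assumption 1, this yields the minimax rate for convex learning, and publishing a subspace or any other summary in advance can be polynomially worse.

The lower bounds are proved for zCDP, and we have not extended them to all $(\epsilon,\delta)$-private protocols. Population guarantees are given only for smooth generalized linear models. We do not claim that the non-convex bound is optimal, and we have not evaluated SFA experimentally.

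## REFERENCES

[1] J. Liu, J. Lou, L. Xiong, J. Liu, X. Meng. Projected federated averaging with heterogeneous differential privacy. *PVLDB* 15(4), 2022.

[2] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. arXiv:2106.09779.

[3] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.

[4] N. Aldaghri, H. Mahdavifar, A. Beirami. Federated learning with heterogeneous differential privacy. arXiv:2110.15252.

[5] R. Xu, Y.-J. A. Zhang, J. Huang. Tackling privacy heterogeneity in differentially private federated learning. arXiv:2602.22633.

[6] T. T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. arXiv:2406.06755.

[7] M. Li, Y. Tian, Y. Feng, Y. Yu. Federated transfer learning with differential privacy. arXiv:2403.11343.

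[8] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. *ICLR*, 2021.

[9] P. Kairouz, M. Ribero, K. Rush, A. Thakurta. (Nearly) dimension independent private ERM with AdaGrad rates via publicly estimated subspaces. *COLT*, 2021.

[10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[11] J. Ullman. Private multiplicative weights beyond linear queries. *PODS*, 2015.

[12] T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. *ICML*, 2021.

[13] Z. Ji, C. Elkan. Differential privacy based on importance weighting. *Machine Learning* 93, 2013.

[14] R. Bassily, M. Mohri, A. T. Suresh. Private domain adaptation from a public source. Preprint, 2022.

[15] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

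[16] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132, 1997.

[17] M. Ren, W. Zeng, B. Yang, R. Urtasun. Learning to reweight examples for robust deep learning. *ICML*, 2018.

[18] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.

[19] A. Beimel, A. Korolova, K. Nissim, O. Sheffet, U. Stemmer. The power of synergy in differential privacy: combining a small curator with local randomizers. arXiv:1912.08951.

[20] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.

[21] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.

[22] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

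[23] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

## A PROOFS FOR THE CONVERGENCE ANALYSIS OF SFA

### A.1 Notation

Write $b=b(D)$, and let $w^*$ attain the minimum in Definition 3. Put
$$e_t=\nabla L(x_t)-h_t,\qquad h_t^*=\sum_iw_i^*g_{i,t}.$$
Then $\|\nabla L(x_t)-h_t^*\|\le b$, $\|h_t^*\|\le1$ and $\|e_t\|\le1+C\le2C$.

The hypotheses of Theorem 2 give $\bar s\sqrt\Lambda\le1/2$ and
$$\eta\le\frac1{20C},\qquad \eta\|e_t\|\le0.1,\qquad \eta\nu^2=1.6\,\bar s\sqrt\Lambda,\qquad \eta^2\nu^2\le0.04,\qquad e^\kappa\le1.2. \tag{1}$$
We write $\mathbb E_t$ for expectation given everything that precedes the draw of $\gamma_t$.

### A.2 Main Proof for Theorem 2

We first analyze the algorithm without the filter. In that process,
$$y_t=\langle e_t,\gamma_t\rangle+\mathcal N(0,\nu^2).$$
Given the past, $(y_t,\xi_{i,t})$ is a centered Gaussian pair. Its variances are $\|e_t\|^2+\nu^2$ and at most $1$, and its covariance is $\langle e_t,g_{i,t}\rangle$.

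Let $\Delta_i=\eta y_t\xi_{i,t}-\kappa$ be the change in the score. By (1), $\eta^2(\|e_t\|^2+\nu^2)\le1/16$. Lemma 1 below and the choice of $\kappa$ give
$$\mathbb E_t[e^{\Delta_i}-1]\le e^{-\kappa}\big(\eta\langle e_t,g_{i,t}\rangle+5\eta^2\|e_t\|^2\big). \tag{2}$$

Define the potential
$$\Psi_t=\sum_i\Big(\bar w_i\ln(1+e^{\theta_{i,t}})-w_i^*\theta_{i,t}\Big),$$
where the sum runs over the public records. It is nonnegative, because $0\le w_i^*\le\bar w_i$ and $\ln(1+e^\theta)\ge\max(\theta,0)$. Also $\Psi_1\le C\ln(1+1/C)+\ln C\le\Lambda$.

For the first part of the potential, the inequality $\ln(1+u)\le u$ gives
$$\bar w_i\ln\frac{1+e^{\theta_{i,t}+\Delta_i}}{1+e^{\theta_{i,t}}}\le w_{i,t}(e^{\Delta_i}-1).$$
We sum over $i$ and use (2), $\sum_iw_{i,t}\le C$ and $5\eta C\le1/4$. The expected increase of this part is at most
$$e^{-\kappa}\eta\Big(\langle e_t,h_t\rangle+\tfrac14\|e_t\|^2\Big).$$

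The expected increase of the second part is at most
$$-\eta\langle e_t,h_t^*\rangle+\kappa\le-e^{-\kappa}\eta\langle e_t,h_t^*\rangle+1.1\kappa,$$
since $1-e^{-\kappa}\le\kappa$ and $\eta|\langle e_t,h^*_t\rangle|\le0.1$.

Moreover,
$$\langle e_t,h_t-h_t^*\rangle\le-\|e_t\|^2+b\|e_t\|\le-\tfrac34\|e_t\|^2+b^2 .$$
Combining the last three displays,
$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\le e^{-\kappa}\eta\Big(b^2-\tfrac12\|e_t\|^2\Big)+1.1\kappa .$$

We sum over $t$ and use $\Psi_{T+1}\ge0$, $\kappa\le5\eta^2\nu^2$ and (1):
$$\frac1T\sum_t\mathbb E\|e_t\|^2\le2b^2+2e^\kappa\Big(\frac\Lambda{\eta T}+\frac{1.1\kappa}\eta\Big)\le2b^2+2.4\,(10+8.8)\,\bar s\sqrt\Lambda\le2b^2+46\,\bar s\sqrt\Lambda .$$

It remains to restore the filter. Run both processes with the same randomness. They agree unless some record has $\sum_t\xi_{i,t}^2>4T$ in the unfiltered process. Each $\xi_{i,t}$ is conditionally centered Gaussian with variance at most $1$, so $\mathbb E\exp(\frac38\sum_t\xi_{i,t}^2)\le2^T$.

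By Markov's inequality and a union bound, the processes differ with probability at most $N2^Te^{-3T/2}\le Ne^{-0.8T}$. Since $T\ge T_0$, this adds at most $4C^2Ne^{-0.8T}\le\bar s$ to the average squared bias. ∎

### A.3 Main Proof for Theorem 3

Let $B^2=2b^2+50\bar s\sqrt\Lambda$. Taking $w=0$ in Definition 3 shows that $b\le1$, so $B=O(1)$. The step direction $\tilde h_t=\sum_j\tilde h_{j,t}$ equals $h_t$ plus independent $\mathcal N(0,4T\tau^2I)$ noise.

(a) Let $x^*$ minimize $L$. Projected gradient descent satisfies
$$\sum_t\langle\tilde h_t,x_t-x^*\rangle\le\frac1{2\lambda}+\frac\lambda2\sum_t\|\tilde h_t\|^2 .$$
By convexity, $L(x_t)-L(x^*)\le\langle h_t,x_t-x^*\rangle+2\|e_t\|$. Also $\|h_t\|^2\le2+2\|e_t\|^2$. By Theorem 2, the excess risk of the average iterate is therefore at most
$$2B+\frac1{2\lambda T}+\frac\lambda2\big(2+2B^2+4dT\tau^2\big)=O\big(B+T^{-1/2}+\tau\sqrt d\big).$$
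The claim follows from $T^{-1}\le\bar s\le\sqrt2\,s$.

(b) For $\lambda\le1/\beta$, smoothness and the identity $2\langle\nabla L(x_t),h_t\rangle=\|\nabla L(x_t)\|^2+\|h_t\|^2-\|e_t\|^2$ give
$$\mathbb E_tL(x_{t+1})\le L(x_t)-\frac\lambda2\|\nabla L(x_t)\|^2+\frac\lambda2\|e_t\|^2+2\beta\lambda^2dT\tau^2 .$$
Summing over $t$ bounds the average squared gradient by $2\Delta/(\lambda T)+B^2+4\beta\lambda dT\tau^2$. Substituting $\lambda$ gives the claim. ∎

### A.4 Lemma

**LEMMA 1.** *Let $(Y,\Xi)$ be a centered Gaussian pair with $\mathrm{Var}\,Y=V$, $\mathrm{Var}\,\Xi\le1$ and covariance $c$. If $\eta>0$ and $\eta^2V\le1/16$, then*
$$\mathbb Ee^{\eta Y\Xi}\le1+\eta c+5\eta^2V .$$

PROOF. The Gaussian integral is
$$\mathbb Ee^{\eta Y\Xi}=\big((1-\eta c)^2-\eta^2V\,\mathrm{Var}\,\Xi\big)^{-1/2}\le(1-u)^{-1/2},\qquad u=2\eta c-\eta^2c^2+\eta^2V .$$
We have $|c|\le\sqrt V$, and $u$ is increasing in $c$ on this range. Hence $|u|\le2\eta\sqrt V\le1/2$. For such $u$,
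$$(1-u)^{-1/2}\le1+u/2+u^2\le1+\eta c+\eta^2V/2+4\eta^2V .\qquad∎$$

## B PROOFS FOR THE LOWER BOUNDS

### B.1 Notation and Tools

We use the linear loss and random datasets that always satisfy $b(D)\le b$. Unspecified records are zero. The public records always sum to zero, so they do not contribute to $\bar z$.

**Private tier.** To *plant $u$ with mass $m$* is to set $mn_2$ records of every private client equal to $u$. This adds $\pi mu$ to $\bar z$. By Property 2, zeroing these records costs KL divergence at most $m^2/s_2^2$. Given $m_0\in[1/n_2,1]$, we always take $m=\lfloor m_0n_2\rfloor/n_2\in[m_0/2,m_0]$.

**Public tier.** Let
$$q=\min\Big\{\Big\lfloor\sqrt{d/(64M_1\rho_1)}\Big\rfloor,\ \lfloor n_1/2\rfloor\Big\}\ge1,\qquad \mu=Cq/n_1 .$$
A vector held $q$ times by every public client can receive total weight up to $\mu$, and
$$\min\{\tau\sqrt d/16,\,1\}\le\mu\le\tau\sqrt d/8 . \tag{3}$$
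Zeroing $2q$ records at every public client costs KL divergence at most $4M_1\rho_1q^2\le d/16$.

**Information inequalities.** We use three standard facts.

- **(I1)** $I(U;\Pi)\le\mathbb E\,\mathrm{KL}(\Pi_U\|Q)$ for every fixed law $Q$. The same holds conditionally.
- **(I2)** If $U=(u_1,\dots,u_k)$ has independent components, then
$$\sum_lI(u_l;\Pi)\le I(U;\Pi)\le\sum_lI(u_l;\Pi\mid u_{-l}).$$
- **(I3)** Let $u$ be uniform on $\{\pm r^{-1/2}\}^r$ or have law $\mathcal N(0,I_r/r)$. If $I(u;\Pi)\le r/8$, then $\mathbb E\langle\hat x,u\rangle\le1/2$.

For (I3), $\langle x,u\rangle$ is sub-Gaussian with variance proxy $1/r$ whenever $\|x\|\le1$. The Donsker–Varadhan inequality then gives $\mathbb E\langle\hat x,u\rangle\le\sqrt{2I(u;\Pi)/r}$ [22].

### B.2 Main Proof for Theorem 4

**Step 1: unknown weights.** Put
$$r=\min\{d,\lfloor\log_2(C/2)\rfloor\},\qquad m_0=\min\{1,s_2\sqrt{r/8}\},\qquad k=\min\{\lfloor d/r\rfloor,\lfloor1/m\rfloor\}.$$
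Assumption 1(ii) gives $n_2s_2\ge\sqrt8$, so $m_0\ge1/n_2$.

Take $k$ disjoint blocks of $r$ coordinates. Each block supports $2^r$ unit vectors with entries $\pm r^{-1/2}$. By Assumption 1,
$$k2^r\le C/(2m)\le C/m_0\le M_1n_1 .$$
Give the public tier $\lfloor M_1n_1/(k2^r)\rfloor\ge M_1n_1/(kC)$ copies of each of these vectors. Every public record has cap $C/(M_1n_1)$, so each vector can receive weight $1/k\ge m$.

Choose a uniform vector $u_l$ from each block, independently, and plant it with mass $m$. Placing weight $\pi m$ on the public copies of each $u_l$ shows that $b(D)=0$. We have $\bar z=\pi m\sqrt k\,u$, where $u=k^{-1/2}\sum_lu_l$ is uniform on a normalized cube of dimension $kr$.

The public data are fixed. By (I2) and (I1), zeroing one planted vector at a time,
$$I(u;\Pi)\le km^2/s_2^2\le kr/8 .$$
By (I3), the risk is at least $\pi m\sqrt k/2$. There are three cases.

- If $m_0=1$, this is $\Omega(1)$.
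- If $m_0<1$ and $r=d$, it is $\Omega(s\sqrt d)$.
- Otherwise $m=\Theta(s\sqrt r)$ and $r=\Theta(\Lambda)$, and $m\sqrt k\ge\min\{m\sqrt{d/(2r)},\sqrt{m/2}\}$.

In all cases the risk is
$$\Omega\big(\min\{1,\ s\sqrt d,\ (s^2\Lambda)^{1/4}\}\big). \tag{4}$$
In particular it is $\Omega(s)$, and hence $\Omega(1/n_2)$. When proving a bound $\Omega(m_0)$ below, we may therefore assume $m_0\ge1/n_2$.

**Step 2: unknown direction.** Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Give each public client $q$ copies of $u$ and $q$ copies of $-u$. Plant $u$ with
$$m_0=\min\{1,\ s_2\sqrt d/4,\ \mu+b\}.$$
Placing weight $\min\{\pi m,\mu\}$ on the public copies of $u$ shows that $b(D)\le b$.

Comparing with the all-zero dataset in (I1) gives $I(u;\Pi)\le d/16+m^2/s_2^2\le d/8$. By (I3) and (3), the risk is at least
$$\pi m/2=\Omega\big(\min\{1,\ s\sqrt d,\ b+\tau\sqrt d\}\big).$$
Together with (4), this is $\Omega(R)$. ∎

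### B.3 Main Proof for the Lower Bound in Theorem 5(a)

By Theorem 4, it suffices to assume $\tau\sqrt d\le1$ and prove the bound $\Omega(\min\{s\sqrt d,(\tau\sqrt d)^{1/2}\})$. By (3), $\tau\sqrt d/16\le\mu\le1/8$.

Let $k$ be the largest power of two with $k\le1/\mu$, let $H$ be a $k\times k$ Hadamard matrix, and let $K=60$. For a vector $u$, write $[u]=u\,\mathbf 1\{\|u\|\le K\}$.

**The public data.** Draw $U=(u_1,\dots,u_k)$ independently from $\mathcal N(0,I/d)$. Each public client holds $q$ copies of each of the vectors $\pm[u_i]/K$. They fit, since $2kq\le2n_1/C\le n_1$.

Write $\Pi=(\Pi^1,\Pi^2)$ for the public and private phases. The joint law of $(U,\Pi^1)$ does not depend on the private data. By (I2) and (I1), $I(U;\Pi^1)\le kd/16$.

The vectors $v_l=k^{-1/2}\sum_iH_{li}u_i$ are an orthogonal transform of $U$, so they are again independent with law $\mathcal N(0,I/d)$. By the first inequality in (I2), there is an index $l$ with
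$$I(v_l;\Pi^1)\le d/16 . \tag{5}$$
Fix this index.

**The private data.** Let $v'=k^{-1/2}\sum_iH_{li}[u_i]$. Plant $[v']/K$ with
$$m_0=\min\{\mu\sqrt k,\ s_2\sqrt d/4\}\le1 .$$
Then $\bar z=\pi m[v']/K$.

If $[v']=0$, the weights $w=0$ reproduce $\bar z$. Otherwise, place weight $\pi m/\sqrt k\le\mu$ on the public copies of each $H_{li}[u_i]/K$. These weights reproduce $\bar z$, and their sum is at most $\mu k\le1$. So $b(D)=0$.

**The information bound.** If the private data are all zero, the law of $\Pi^2$ given $\Pi^1$ does not depend on $U$. We use it as the reference law in (I1). By the chain rule for KL divergence and Property 2,
$$I(v_l;\Pi^2\mid\Pi^1)\le I(U;\Pi^2\mid\Pi^1)\le m^2/s_2^2\le d/16 .$$
With (5), this gives $I(v_l;\Pi)\le d/8$. By (I3), $\mathbb E\langle\hat x,v_l\rangle\le1/2$. On the other hand, $\mathbb E\|v_l\|\ge\mathbb E\|v_l\|_1/\sqrt d>0.79$.

**The truncation.** The vectors $u_i-[u_i]$ are independent and symmetric, so
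$$\mathbb E\|v_l-v'\|^2\le\mathbb E\|u_1\|^4/K^2\le3/K^2 .$$
Also $\mathbb E\|v'-[v']\|\le\mathbb E\|v'\|^2/K\le1/K$. Hence $\mathbb E\|v_l-[v']\|\le3/K$.

The map $v\mapsto\|v\|-\langle\hat x,v\rangle$ is 2-Lipschitz. The risk is therefore at least
$$\frac{\pi m}K\Big(0.79-0.5-\frac6K\Big)=\Omega(m_0).$$
Finally, $\mu\sqrt k\ge\sqrt{\mu/2}=\Omega((\tau\sqrt d)^{1/2})$. ∎

## C ADDITIONAL PROOFS

### C.1 Proof of Proposition 1

Let $f$ be the density of $\sum_jp_jP_j$ with respect to $\sum_jc_jP_j$, so that $0\le f\le1$. Put $w_i=\bar w_if(z_i)$ and $\omega_i=a_i-w_i$. For every bounded function $G$, we have $\mathbb E\sum_i\omega_iG(z_i)=0$. In particular $\mathbb E\sum_iw_i=1$, and
$$\mathbb E\sum_i\omega_i^2\le\sum_ia_i^2+\mathbb E\sum_iw_i^2\le\sum_ia_i^2+\max_i\bar w_i=v .$$

We use Maurer's contraction inequality [23]. Suppose $|\psi_i(t)-\psi_i(t')|\le\|\chi_i(t)-\chi_i(t')\|$ for vector-valued maps $\chi_i$. Then, for independent random signs,
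$$\mathbb E\sup_t\sum_i\varepsilon_i\psi_i(t)\le\sqrt2\,\mathbb E\sup_t\sum_{i,k}\varepsilon_{ik}\chi_{ik}(t).$$
Let $t=(x,u)$ range over pairs in the unit ball, and take
$$\psi_i=\omega_i\langle g(x,z_i),u\rangle,\qquad \chi_i=(1+\beta)\,\omega_i\big(\langle x,\phi_{z_i}\rangle,\langle u,\phi_{z_i}\rangle\big).$$
After symmetrization, the inequality yields
$$\mathbb E\sup_x\Big\|\sum_i\omega_ig(x,z_i)\Big\|\le4\sqrt2\,(1+\beta)\sqrt v .$$

Dividing $w$ by $\max\{1,\sum_iw_i\}$ puts it in $\mathcal W$. This changes the weighted gradient by at most $|\sum_iw_i-1|$, whose expectation is at most $\sqrt v$. This proves the first claim.

For the second claim, apply symmetrization and contraction to the functions $a_i(\ell(x,z_i)-\ell(0,z_i))$. The expected uniform deviation of $L(x)-L(0)$ from its population value is then $O((\sum_ia_i^2)^{1/2})=O(\sqrt v)$. The two excess risks differ by at most twice this deviation. ∎

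### C.2 Proof of Proposition 2

Each of the two messages has sensitivity at most $2/n_j$ in Euclidean or Frobenius norm. Privacy follows from Property 1.

The server's matrix is $\Sigma+E$, where $\Sigma=\sum_i\bar w_iz_iz_i^\top$ has trace at most $C$. The matrix $E$ is the symmetrization of a matrix with independent $\mathcal N(0,4\tau^2)$ entries, so $\mathbb E\|E\|_{\rm op}\le4\tau\sqrt d$.

Let $h^*=\sum_iw_i^*z_i$, where $w^*$ attains $b(D)$. If $k<d$ and $u$ is a unit vector orthogonal to the chosen subspace, then the Cauchy–Schwarz and Weyl inequalities give
$$\langle u,h^*\rangle^2\le u^\top\Sigma u\le\lambda_{k+1}(\Sigma)+2\|E\|_{\rm op}\le s\sqrt C+2\|E\|_{\rm op}.$$

The noise in the averaged means is $\mathcal N(0,4s^2I)$ and is independent of the subspace. The projected average $\hat z$ therefore satisfies
$$\mathbb E\|\hat z-\bar z\|\le2s\sqrt k+b(D)+\big(s\sqrt C+8\tau\sqrt d\big)^{1/2}.$$
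Since $s\le1$, we have $k\le2\sqrt C/s$, so $s\sqrt k=O((s^2C)^{1/4})$. The output $\hat x=\hat z/\|\hat z\|$ satisfies $\|\bar z\|-\langle\hat x,\bar z\rangle\le2\|\hat z-\bar z\|$, which gives the claim. ∎
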